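\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Reals}{{\bf R}}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Detectability, Curvature, and Exact Surplus Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McAfee and Reny (1992) showed that probabilistic independence lets a designer extract all but $\varepsilon$ of each type's surplus. Lopomo, Rigotti, and Shannon (2022) reproved this theorem and showed that $\varepsilon$ cannot in general be zero. Under the same hypotheses, we show that surplus can be extracted exactly from a dense set of types, and that virtual extraction can be made strictly incentive compatible. We then let types range over a cube, with a surplus function that is $C^2$ or convex. If beliefs span a finite dimensional space and are subanalytic in the type, as with polynomial densities, probabilistic independence yields exact extraction from almost every type. For real analytic beliefs on any compact metric state space, this conclusion holds for all such surplus functions if and only if almost every type is detectable. Examples show that probabilistic independence does not suffice for $C^\infty$ beliefs on three states, or for analytic beliefs on a continuum of states.
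\end{abstract}

\section{Introduction}

An agent whose beliefs vary with her private information can be screened by offering her bets. Cr\'emer and McLean (1985, 1988) showed that with finitely many types such bets remove her entire information rent, provided no type's belief is a mixture of the beliefs of other types. McAfee and Reny (1992) showed that with a continuum of types the corresponding condition, probabilistic independence, gives virtual extraction: for each $\varepsilon>0$, some menu of contracts leaves no type a rent above $\varepsilon$.

Lopomo, Rigotti, and Shannon (2022), henceforth LRS, gave two new proofs of the McAfee--Reny theorem, whose general form is their Theorem 7.\footnote{We use the numbering in the August 2021 version of LRS.} They also showed that the $\varepsilon$ cannot be removed by allowing infinite menus. Extracting exactly the surplus of a type, for every surplus function, requires that type to be detectable: some bet must be fair for her and unfavorable for all other types. Probabilistic independence does not guarantee this. In their counterexample, however, only two types out of a continuum are undetectable. A designer with an atomless prior would lose nothing by excluding them. This raises the question of how large the set of types that obstruct exact extraction can be.

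We answer this question at several levels of regularity. Call a contract exact for a type if it leaves her zero rent and offers no type a positive rent. Under the hypotheses of the McAfee--Reny theorem, a dense set of types have exact contracts. Moreover, virtual extraction can be achieved by a menu in which every type strictly prefers her own contract (Theorem \ref{general}). So the designer need not give up information in return for revenue, a tradeoff that LRS raise as a possibility. If types range over a cube and beliefs are $C^2$, there is an open dense set of types, depending only on beliefs, who have exact contracts for every $C^2$ surplus function (Theorem \ref{smooth}).

Our main result replaces ``dense'' by ``almost every.'' Suppose beliefs are tame, meaning that they span a finite dimensional space and are subanalytic in the type. This covers finite state spaces with piecewise polynomial or analytic probabilities, as well as polynomial densities on a continuum of states. Then probabilistic independence implies that almost every type has an exact contract, for every $C^2$ or convex surplus function (Theorem \ref{tame}). For any prior with a density, the designer therefore collects the whole expected surplus, with no $\varepsilon$. It is enough that the independence condition hold at almost every type, and this is also necessary. The payments need not be bounded uniformly across types. For tame, probabilistically independent beliefs and $C^2$ surplus, we also construct menus that every type accepts, with payments polynomial in $1/\varepsilon$. Their rents are at most $\varepsilon$, and vanish outside the $\varepsilon$-neighborhood of a fixed closed null set (Theorem \ref{bounded}).

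Some such restriction is needed. Under probabilistic independence, exact extraction can fail for all but an arbitrarily small fraction of types, both for $C^\infty$ beliefs on three states and for an analytic density on a continuum of states. For analytic beliefs on a general state space we identify the right condition: exact extraction from almost every type is possible for all $C^2$ or convex surplus functions if and only if almost every type is detectable (Theorem \ref{analytic}). The necessary condition of LRS is thus sufficient for these beliefs, up to a null set.

The results on exact extraction with a continuum of types that we know of assume more about the relative position of beliefs than probabilistic independence. Riordan and Sappington (1988) and Danau and Vinella (2018) restrict the shapes of likelihoods and costs. McAfee and Reny (1992) discuss several sufficient conditions, and Rahman (2012) obtains conditions on general type spaces by duality. LRS assume strong detectability, which under continuous beliefs can hold only at isolated types. The genericity theorems of Chen and Xiong (2013) and Gizatulina and Hellwig (2017) concern extraction up to $\varepsilon$.

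Our proofs borrow from convex geometry. Lemma \ref{peak} is a standard fact of Choquet theory (see Phelps, 2001), and Lemma \ref{dense} adapts the farthest point argument of Straszewicz (1935). Sinn (2015) uses Straszewicz's theorem to show that a general extreme point of a compact semialgebraic convex set is exposed, and Bolte, Daniilidis, and Lewis (2011) prove quadratic growth for generic linear objectives on such sets. Theorem \ref{tame} rests on the same principle as Sinn's observation. Exposedness does not suffice for exact extraction, however, and we apply the principle to a second order property that does. The use of scoring rules to create strict incentives follows Johnson, Pratt, and Zeckhauser (1990) and Miller, Pratt, Zeckhauser, and Johnson (2007).

Section 2 lists the facts from real analysis that we need, and section 3 describes the model. Sections 4 and 5 treat continuous and smooth beliefs. Section 6 contains the results for almost every type. Section 7 applies them to mechanisms with several agents. The appendix constructs the analytic counterexample.

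\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm. ``Null'' and ``almost every'' refer to Lebesgue measure.

\begin{definition}
A function $v:[0,1]^d\to\Reals$ is \emph{quadratically bounded} at $t$ if there are $p\in\Reals^d$ and $M\geq0$ such that
\[
v(s)\leq v(t)+p\cdot(s-t)+M|s-t|^2\qquad\forall s\in[0,1]^d .
\]
It is \emph{admissible} if it is continuous, and quadratically bounded at almost every point.
\end{definition}

\noindent{\bf Note:} A bounded function is quadratically bounded wherever it has a second order Taylor expansion. So $C^2$ functions are admissible, and by Alexandrov's theorem so are continuous convex functions. Sums of admissible functions are admissible.

\begin{definition}
Consider the smallest family of subsets of the spaces $\Reals^n$ that contains the semialgebraic sets, contains the graph of $f|_{[0,1]^n}$ whenever $f$ is real analytic near $[0,1]^n$, and is closed under finite unions, complements, products, and linear images. Its members are the \emph{globally subanalytic} sets, which we call \emph{definable} for short. A function is definable if its graph is.
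\end{definition}

\noindent{\bf Note:} A set described in terms of definable sets by a first order formula, that is, by logical connectives and quantifiers over real variables, is definable.

The following facts can be found in van den Dries and Miller (1996).

\begin{proposition}\label{facts}
\begin{itemize}
\item[(i)] The boundary of a definable subset of $\Reals^d$ is null.
\item[(ii)] A definable function on $[0,1]^d$ is $C^2$ in a neighborhood of almost every point.
\item[(iii)] If $h:[1,\infty)\to\Reals$ is definable, there is $\kappa>0$ such that $|h(x)|\leq x^\kappa$ for all large $x$.
\end{itemize}
\end{proposition}

We also use two classical results. By the Tarski--Seidenberg theorem, the truth of a first order formula built from polynomial inequalities is determined by the signs of finitely many polynomials in its free variables. And a real analytic function on a connected open set either vanishes identically or has a null zero set.

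\section{Set-up and Extraction Notions}

The model is that of McAfee and Reny (1992) and LRS. Types lie in a compact metric space $(T,\rho)$ and states in a compact metric space $S$. We write $C(S)$ for the continuous functions on $S$ with the supremum norm, and $\Delta(S)$ for the Borel probability measures. Type $t$ has surplus $v(t)$, where $v\in C(T)$, and belief $\pi(t)\in\Delta(S)$. A contract is a state contingent payment $c\in C(S)$. Accepting it gives type $t$ the payoff $v(t)-\pi(t)\cdot c$, where $\pi(t)\cdot c=\int c\,d\pi(t)$. Declining all contracts gives zero.

We call $t\mapsto\pi(t)\cdot c$ the \emph{cost function} of $c$, and let $X$ be the set of all cost functions. We assume throughout that cost functions are continuous, which is weaker than the norm continuity of $\pi$ assumed by LRS. Thus $X$ is a linear subspace of $C(T)$ containing the constants.

\begin{definition}
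A type $t$ is \emph{independent} if the only $\mu\in\Delta(T)$ with $\pi(t)=\int\pi(s)\,\mu(ds)$ is the point mass $\delta_t$. \emph{Probabilistic independence} holds if all types are independent. A type $t$ is \emph{detectable} if some $\phi\in X$ satisfies $\phi(t)=0$ and $\phi(s)>0$ for all $s\neq t$.
\end{definition}

\noindent{\bf Note:} The equation $\pi(t)=\int\pi(s)\,\mu(ds)$ means that $\phi(t)=\int\phi\,d\mu$ for all $\phi\in X$. Hence detectable types are independent. An independent type shares her belief with no other type.

\begin{definition}
Given $v$, a contract $c$ is \emph{exact} for $t$ if
\[
v(t)=\pi(t)\cdot c\qquad\mbox{and}\qquad v(s)\leq\pi(s)\cdot c\quad\forall s\neq t .
\]
It is \emph{strictly exact} if these inequalities are strict. The sets of types having an exact contract and a strictly exact contract are denoted $E(v)$ and $E^*(v)$. When $T=[0,1]^d$, \emph{almost sure extraction} holds for $v$ if almost every type belongs to $E(v)$.
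\end{definition}

Full extraction in the sense of LRS means that $E(v)=T$ for every $v$. Under almost sure extraction the designer offers an exact contract for each type in $E(v)$. It is optimal for these types to accept their own contracts, and for the remaining types to decline. No type earns a rent. For any prior with a density, the average of the interim expected payments equals the expected surplus.

\begin{definition}
A menu $\{c(t):t\in T\}$ is \emph{strictly incentive compatible} if $\pi(t)\cdot c(t)<\pi(t)\cdot c(s)$ whenever $s\neq t$. The \emph{rent} it leaves to $t$ is $U(t)=v(t)-\pi(t)\cdot c(t)$.
\end{definition}

Virtual extraction in the sense of LRS asks, for each $v$ and $\varepsilon>0$, for a menu with $U\geq0$ in which no contract gives any type more than $\varepsilon$. A strictly incentive compatible menu with $0\leq U\leq\varepsilon$ has this property, and it also reveals the agent's type.

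\section{Exact Extraction and Continuous Beliefs}

In this section $T$ and $S$ are arbitrary compact metric spaces. Independence enters our arguments mainly through the following standard lemma.

\begin{lemma}\label{peak}
Let $t$ be independent, $g\in C(T)$, and $\eta>0$. There is $\phi\in X$ with $\phi\geq g$ and $\phi(t)\leq g(t)+\eta$.
\end{lemma}

\begin{proof}
For $h\in C(T)$ let $N(h)=\inf\{\phi(t):\phi\in X,\ \phi\geq h\}$. Then $h(t)\leq N(h)\leq\max h$, and $N$ is sublinear. By the Hahn--Banach theorem there is a linear functional $\ell\leq N$ with $\ell(g)=N(g)$. If $h\leq0$ then $\ell(h)\leq0$, so $\ell$ is positive. For $\phi\in X$ we have $N(\pm\phi)=\pm\phi(t)$, so $\ell(\phi)=\phi(t)$. In particular $\ell(1)=1$. Thus $\ell$ is integration against some $\mu\in\Delta(T)$ with $\pi(t)=\int\pi(s)\,\mu(ds)$. Independence gives $\mu=\delta_t$, so $N(g)=g(t)$.
\end{proof}

It follows that the designer can attract an independent type while attracting only her close neighbors. Raising the price until the last of them is indifferent produces an exact contract.

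\begin{lemma}\label{local}
Let $t$ be independent, $g\in C(T)$, and $\delta>0$. There is $\phi\in X$ with
\begin{equation}\label{attract}
g(t)-\phi(t)>0\qquad\mbox{and}\qquad g(s)-\phi(s)\leq\delta-\rho(s,t)\quad\forall s\in T .
\end{equation}
Moreover, $E(g)$ contains a type $t'$ with $\rho(t',t)<\delta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{peak} to $g+\rho(\cdot,t)$ with $\eta=\delta/2$, and subtract $\delta$ from the resulting function. This gives (\ref{attract}). Let $t'$ maximize $g-\phi$, and let $m>0$ be the maximum. Then $\rho(t',t)\leq\delta-m$. Also $\phi+m\geq g$, with equality at $t'$.
\end{proof}

To make incentives strict we use a quadratic scoring rule. Let $z_1,z_2,\ldots$ be dense in the unit ball of $C(S)$, with cost functions $\zeta_1,\zeta_2,\ldots$. Set
\begin{gather*}
Q(s)=\sum_k2^{-k}\zeta_k(s)^2,\qquad D(s,t)=\sum_k2^{-k}\bigl(\zeta_k(s)-\zeta_k(t)\bigr)^2,\\
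b(t)=\sum_k2^{-k}\bigl(2\zeta_k(t)z_k-\zeta_k(t)^2\bigr)\in C(S).
\end{gather*}
Then $Q$ is continuous, $\Vert b(t)\Vert\leq3$, and $\pi(s)\cdot b(t)=Q(s)-D(s,t)$. Hence for any contract $c$,
\begin{equation}\label{score}
v(s)-\pi(s)\cdot\bigl(c-b(t)\bigr)=v(s)+Q(s)-\pi(s)\cdot c-D(s,t).
\end{equation}
Under probabilistic independence $\pi$ is injective, so $D(s,t)>0$ for $s\neq t$.

The next lemma combines exact and approximate contracts into one menu. By convention, the distance to the empty set is infinite.

\begin{lemma}\label{menu}
Suppose probabilistic independence holds. Let $Z\subseteq T$ be closed and $\delta>0$. For each $t\notin Z$ let $\hat c(t)$ be strictly exact for $t$. For each $t\in Z$ let $\tilde c(t)$ be a contract whose cost function satisfies (\ref{attract}) with $g=v+Q$. Then there is a strictly incentive compatible menu with $0\leq U\leq\delta$, and with $U(t)=0$ whenever $\dist(t,Z)\geq\delta$. Each of its contracts has the form $\hat c(t)$ or $\tilde c(s)-b(t)$.
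\end{lemma}

\begin{proof}
For $\tau\in Z$ let $w_\tau(s)=v(s)+Q(s)-\pi(s)\cdot\tilde c(\tau)$. The open sets $\{w_\tau>0\}$ cover $Z$. Choose a finite set $F\subseteq Z$ indexing a subcover, and let $W=\max_{\tau\in F}w_\tau$, with $W=-\infty$ if $Z$ is empty.

If $W(t)>0$, choose $\tau\in F$ with $w_\tau(t)=W(t)$ and set $c(t)=\tilde c(\tau)-b(t)$. Otherwise $t\notin Z$, and we set $c(t)=\hat c(t)$. By (\ref{score}), $U=\max\{W,0\}$. The claims about $U$ now follow from (\ref{attract}).

Let $s\neq t$. In the first case, the contract $c(t)$ gives type $s$ the payoff $w_\tau(s)-D(s,t)<W(s)\leq U(s)$. In the second case it gives her a negative payoff, while $U(s)\geq0$.
\end{proof}

We can now strengthen the McAfee--Reny theorem without adding to its hypotheses.

\begin{theorem}\label{general}
Suppose probabilistic independence holds, and let $v\in C(T)$.
\begin{itemize}
\item[(i)] The set $E^*(v)$ is dense in $T$.
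\item[(ii)] For each $\varepsilon>0$ there is a strictly incentive compatible menu with $0\leq U\leq\varepsilon$, and with $U(t)=0$ whenever $\dist(t,T\setminus E^*(v))\geq\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{local}, $E(v+Q)$ is dense. If $c$ is exact for $t$ given $v+Q$, then (\ref{score}) shows that $c-b(t)$ is strictly exact for $t$ given $v$. This proves (i). For (ii), apply Lemma \ref{menu} with $\delta=\varepsilon$ and $Z$ the closure of $T\setminus E^*(v)$. Lemma \ref{local} supplies the contracts $\tilde c(t)$.
\end{proof}

\section{Curvature and Smooth Beliefs}

From now on $T=[0,1]^d$, with the Euclidean metric. The state space remains an arbitrary compact metric space. The dense set in Theorem \ref{general} varies with $v$. We next look for types that have exact contracts for all smooth $v$ at once.

\begin{definition}
A type $t$ is \emph{smooth} if it is interior to $T$ and has a neighborhood on which every $\phi\in X$ is $C^2$. Beliefs are $C^2$ if all interior types are smooth. A smooth type $t$ is \emph{regular} if for each $p\in\Reals^d$ there is $\phi\in X$ with
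\begin{equation}\label{regular}
\phi(t)=0\qquad\mbox{and}\qquad\phi(s)\geq p\cdot(s-t)+|s-t|^2\quad\forall s\in T .
\end{equation}
The set of regular types is denoted $R$.
\end{definition}

The set $R$ depends only on beliefs. At its points we can say precisely which surplus functions admit exact contracts.

\begin{lemma}\label{values}
Let $t$ be smooth and $v\in C(T)$.
\begin{itemize}
\item[(i)] If $t\in E(v)$, then $v$ is quadratically bounded at $t$.
\item[(ii)] If $t\in R$ and $v$ is quadratically bounded at $t$, then $t\in E^*(v)$.
\item[(iii)] Let $v_p(s)=p\cdot s+|s|^2$. If $t\in E(v_p)$ for every $p\in{\bf Z}^d$, then $t\in R$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), some $\phi\in X$ lies above $v$ and equals it at $t$, and $\phi$ is quadratically bounded at $t$.

For (ii), let $p$ and $M$ be as in the definition of quadratic boundedness. Take $\phi$ satisfying (\ref{regular}) for the vector $p/(M+1)$. The cost function $v(t)+(M+1)\phi$ equals $v(t)$ at $t$, and is at least $v(s)+|s-t|^2$ at each $s$.

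For (iii), note that $v_p(s)-v_p(t)=(p+2t)\cdot(s-t)+|s-t|^2$. So (\ref{regular}) can be solved for every vector in ${\bf Z}^d+2t$. The vectors for which it can be solved form a convex set, which must therefore be $\Reals^d$.
\end{proof}

Detectability lets the designer deter distant types. Deterring nearby types takes a second order condition.

\begin{definition}
For a smooth type $t$, let $k(t)$ be the dimension of $\{\nabla\phi(t):\phi\in X\}$. The type is \emph{curved} if $k(t)=d$ and there is $\psi\in X$ such that $\nabla\psi(t)=0$ and the Hessian $\nabla^2\psi(t)$ is positive definite.
\end{definition}

\begin{lemma}\label{curved}
A smooth type is regular if and only if it is detectable and curved. Each $t\in R$ has a neighborhood $V\subseteq R$ and a continuous map $z:V\times\Reals^d\to C(S)$ such that the cost function of $z(\tau,p)$ satisfies (\ref{regular}) for the type $\tau$ and the vector $p$. In particular, $R$ is open.
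\end{lemma}

\begin{proof}
If (\ref{regular}) holds at a smooth type $t$, the first and second order conditions give $\nabla\phi(t)=p$ and $\nabla^2\phi(t)\succeq2I$. Letting $p$ vary shows that a regular type has $k(t)=d$. Taking $p=0$ then shows that it is detectable and curved.

Now let $t$ be detectable and curved. We construct $V$ and $z$, which proves all the remaining claims. Let $\chi\in X$ vanish at $t$ and be positive elsewhere. Take $\psi$ as in the definition of a curved type, normalized so that $\psi(t)=0$. For some $m>0$ we have $\psi(s)\geq m|s-t|^2$ on an open ball around $t$. Outside this ball $\chi$ is bounded away from zero. After replacing $\psi$ by $(\psi+M\chi)/m$ with $M$ large, we have
\[
\psi(t)=0\qquad\mbox{and}\qquad\psi(s)\geq|s-t|^2\quad\forall s\in T .
\]
In particular $\nabla\psi(t)=0$ and $\nabla^2\psi(t)\succeq2I$.

Choose $\Phi=(\phi_1,\ldots,\phi_d)\in X^d$ whose Jacobian $\Phi'(t)$ is invertible. Let $B$ be a closed ball of smooth types, with center $t$ and radius $r$, on which $\Phi'$ is invertible and $\nabla^2\psi\succeq I$. For $|\tau-t|\leq r/2$ and $p\in\Reals^d$, define $\ell_{\tau,p}\in X$ by
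\[
\ell_{\tau,p}(s)=p\cdot\Phi'(\tau)^{-1}\bigl(\Phi(s)-\Phi(\tau)\bigr).
\]
There is a constant $C$, independent of $\tau$ and $p$, such that
\[
|\ell_{\tau,p}(s)-p\cdot(s-\tau)|\leq C|p|\,|s-\tau|^2\qquad\forall s\in T .
\]
On $B$ this is Taylor's theorem. Outside $B$ it holds because $\Phi$ is bounded and $|s-\tau|\geq r/2$.

Set $\psi_\tau=\psi-\psi(\tau)-\ell_{\tau,\nabla\psi(\tau)}\in X$, so that $\psi_\tau(\tau)=0$. For $s\in B$,
\[
\psi_\tau(s)\geq\bigl(\tfrac12-C|\nabla\psi(\tau)|\bigr)|s-\tau|^2 .
\]
As $\tau\to t$ we have $\nabla\psi(\tau)\to0$ and $\psi_\tau\to\psi$ uniformly. Outside $B$ we have $\psi\geq r^2$, and $|s-\tau|^2\leq d$ throughout $T$. So for all $\tau$ in a neighborhood $V$ of $t$,
\[
\psi_\tau(s)\geq\gamma|s-\tau|^2\quad\forall s\in T,\qquad\mbox{where }\gamma=\min\{1/4,\ r^2/(2d)\}.
\]
The function $\ell_{\tau,p}+\gamma^{-1}(1+C|p|)\psi_\tau$ therefore satisfies (\ref{regular}) for $\tau$ and $p$. It is a linear combination of $1,\psi,\phi_1,\ldots,\phi_d$ with coefficients continuous in $(\tau,p)$. Fix a contract for each of these $d+2$ cost functions, and let $z(\tau,p)$ be the same combination of the contracts.
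\end{proof}

Independence of a type implies neither detectability nor curvature at that type. The key step is that it produces both at nearby types. Let $O$ be the set of smooth types near which $k$ is constant.

\begin{lemma}\label{dense}
Every independent type in $O$ is a limit of regular types.
\end{lemma}

\begin{proof}
Let $t_0\in O$ be independent, and let $j=k(t_0)$. Choose $\phi_1,\ldots,\phi_j\in X$ with linearly independent gradients at $t_0$. Near $t_0$ these gradients remain independent, so they span the gradients of all cost functions. Suppose $j<d$. The implicit function theorem gives a short nonconstant $C^1$ curve through $t_0$ along which $\phi_1,\ldots,\phi_j$ are constant. Every cost function then has derivative zero along the curve. So $\pi$ is constant on it, which contradicts the independence of $t_0$.

Thus $j=d$. Let $\Phi=(\phi_1,\ldots,\phi_d)$. By the inverse function theorem there are $m>0$ and a closed ball $B\subseteq O$ centered at $t_0$ such that $k=d$ on $B$, and $|\Phi(s)-\Phi(t)|\geq m|s-t|$ for $s,t\in B$. Set
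\[
g(s)=|\Phi(s)|^2+\dist(s,B).
\]
By Lemma \ref{local}, there are types $t\in E(g)$ in the interior of $B$ arbitrarily close to $t_0$. For such a type, take $\phi\in X$ with $\phi\geq g$ and $\phi(t)=g(t)=|\Phi(t)|^2$. Define $\psi\in X$ by
\[
\psi(s)=\phi(s)-|\Phi(t)|^2-2\Phi(t)\cdot\bigl(\Phi(s)-\Phi(t)\bigr).
\]
Then $\psi(t)=0$ and
\[
\psi(s)\geq|\Phi(s)-\Phi(t)|^2+\dist(s,B)\qquad\forall s\in T .
\]
The right side is positive for $s\neq t$, so $t$ is detectable. It is at least $m^2|s-t|^2$ on $B$, so $\nabla\psi(t)=0$ and $\nabla^2\psi(t)$ is positive definite. Hence $t$ is curved, and $t\in R$ by Lemma \ref{curved}.
\end{proof}

\begin{theorem}\label{smooth}
Let $T=[0,1]^d$ and let beliefs be $C^2$. Then $R$ is open, and $R\subseteq E^*(v)$ for every $C^2$ function $v$. The set $R$ is dense if and only if the independent types are dense. In particular, $R$ is dense under probabilistic independence.
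\end{theorem}

\begin{proof}
The first claim follows from Lemmas \ref{values} and \ref{curved}. Regular types are detectable, hence independent, so if $R$ is dense then so are the independent types.

For the converse, note that $k$ is lower semicontinuous and takes finitely many values. In any nonempty open subset of the interior of $T$, the points where $k$ is largest thus form a nonempty open set. So the open set $O$ is dense. If the independent types are dense, then so are the independent types in $O$, and Lemma \ref{dense} shows that $R$ is dense.
\end{proof}

Two examples show that the sets in Theorems \ref{general} and \ref{smooth} can be small in measure. The first explains why we restrict the surplus function.

\noindent{\bf Example 1:} Let $T=[0,1]$, with any $C^2$ beliefs. There is a $C^1$ function $v$ for which $E(v)$ is null. To see this, let $\beta$ be a Brownian motion and $v(t)=\int_0^t\beta(u)\,du$. For fixed $t\in(0,1)$ and small $h>0$, the variable
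\[
Y_h=h^{-3/2}\bigl(v(t+h)-v(t)-v'(t)h\bigr)
\]
has a nondegenerate normal law that does not depend on $h$. So the event that $Y_{1/n}>1$ for infinitely many $n$ has positive probability. By Blumenthal's zero-one law it has probability one. On this event $v$ is not quadratically bounded at $t$. By Fubini's theorem some sample path $v$ is quadratically bounded only on a null set, and Lemma \ref{values}(i) applies. \hfill$\diamondsuit$

\noindent{\bf Example 2:} Let $T=[0,1]$ and let $K\subseteq(0,1)$ be compact and nowhere dense. The measure of $K$ can be arbitrarily close to one. Choose $f\in C^\infty$ such that $f''\geq0$, with equality exactly on $K$. With three states and small $\alpha>0$, let
\[
\pi(t)=\tfrac13\bigl(1+\alpha t,\ 1+\alpha f(t),\ 1-\alpha t-\alpha f(t)\bigr).
\]
Then $X$ is spanned by $1$, $t$, and $f$. Since $f$ is strictly convex, subtracting its tangent lines shows that all types are detectable. So probabilistic independence holds. Let $v(t)=t^2$. An exact contract for $t\in K$ would have a cost function with $\phi''(t)\geq2$, but $\phi''=0$ on $K$ for all $\phi\in X$. Thus $E(v)\cap K=\emptyset$. \hfill$\diamondsuit$

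\section{Almost Sure Extraction}

Example 2 relies on a nowhere dense set of positive measure. Such sets cannot arise in the following class of models.

\begin{definition}
Beliefs are \emph{tame} if $\pi(t)=\sum_{j=1}^nf_j(t)m_j$ for some finite signed measures $m_j$ on $S$ and continuous definable functions $f_j:T\to\Reals$.
\end{definition}

\noindent{\bf Note:} When $S$ is finite, beliefs are tame if the probabilities of the states are continuous and semialgebraic in $t$, or analytic near $T$. When $S$ is a cube, the conditional beliefs derived from a strictly positive polynomial density on $T\times S$ are tame, with rational $f_j$.

We may take the $m_j$ to be linearly independent. The map $c\mapsto(m_1\cdot c,\ldots,m_n\cdot c)$ is then onto $\Reals^n$. So $X=\{a\cdot f:a\in\Reals^n\}$, where $f=(f_1,\ldots,f_n)$. Using a linear right inverse, each $a\cdot f$ is the cost function of a contract whose norm is at most a fixed multiple of $|a|$.

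\begin{theorem}\label{tame}
Let $T=[0,1]^d$ and let beliefs be tame. Then almost every independent type is regular, and the following are equivalent.
\begin{itemize}
\item[(i)] Almost every type is independent.
\item[(ii)] For every admissible $v$, almost every type has a strictly exact contract.
\item[(iii)] Almost sure extraction holds for every quadratic polynomial $v$.
\end{itemize}
In particular, for tame beliefs probabilistic independence implies almost sure extraction for every $v\in C(T)$ that is $C^2$ or convex.
\end{theorem}

\begin{proof}
An interior type is smooth if and only if $f$ is $C^2$ near it. This is a first order condition, so the smooth types form a definable set. It has full measure by Proposition \ref{facts}(ii). On this set $k$ is the rank of the Jacobian of $f$, so the level sets of $k$ are definable. Their boundaries are null by Proposition \ref{facts}(i). Hence $T\setminus O$ is null.

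A smooth type $t$ is regular if and only if
\[
\forall p\in\Reals^d\ \ \exists a\in\Reals^n\ \ \forall s\in T:\quad a\cdot f(t)=0\ \mbox{ and }\ a\cdot f(s)\geq p\cdot(s-t)+|s-t|^2 .
\]
So $R$ is definable, and $\overline R\setminus R$ is null. By Lemma \ref{dense}, every independent type outside $R$ lies in the null set $(T\setminus O)\cup(\overline R\setminus R)$. This proves the first claim.

If (i) holds, then $R$ has full measure, and (ii) follows from Lemma \ref{values}(ii). Clearly (ii) implies (iii). If (iii) holds, then almost every type is smooth and belongs to all of the countably many sets $E(v_p)$, $p\in{\bf Z}^d$. Such a type is regular by Lemma \ref{values}(iii), hence detectable, hence independent.
\end{proof}

\noindent{\bf Note:} The exceptional set cannot be removed. Take $K=\{1/2\}$ and $f(t)=(t-1/2)^4$ in Example 2.

The contracts in Theorem \ref{tame} may become large near the exceptional set. For tame beliefs this is unavoidable whenever $E(v)\neq T$: if a dense set of types had uniformly bounded exact contracts, limits of their coefficient vectors would give exact contracts for all types. The next result bounds payments and includes every type, at the cost of small rents near the exceptional set.

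\begin{theorem}\label{bounded}
Let $T=[0,1]^d$, let beliefs be tame and satisfy probabilistic independence, and let $v$ be $C^2$ near $T$. Let $Z_0$ be the closed null set $T\setminus R$. There are $C,\kappa>0$ such that for each $\varepsilon\in(0,1)$ some strictly incentive compatible menu satisfies
\[
\Vert c(t)\Vert\leq C\varepsilon^{-\kappa}\quad\mbox{and}\quad0\leq U(t)\leq\varepsilon\qquad\forall t\in T,
\]
with $U(t)=0$ whenever $\dist(t,Z_0)\geq\varepsilon$.
\end{theorem}

\begin{proof}
Let $g_t(s)=|s-t|+|f(s)-f(t)|$. For $x\geq1$ define
\begin{align*}
G(x)&=\sup_{t\in T}\ \min\{|a|:a\cdot f(t)=0,\ a\cdot f\geq g_t-1/x\},\\
H(x)&=\sup_{\dist(t,Z_0)\geq1/x,\ |p|\leq1}\ \min\{|a|:a\cdot f\mbox{ satisfies (\ref{regular}) for $t$ and $p$}\},
\end{align*}
where $t$ ranges over $T$ and an empty supremum is zero.

By Lemma \ref{curved} and compactness, $H(x)$ is finite. To see that $G(x)$ is finite, let $\eta=1/(3x)$ and $\tau\in T$. Lemma \ref{peak} gives $\phi\in X$ with $\phi\geq g_\tau$ and $\phi(\tau)\leq\eta$. For $t$ near $\tau$ we have $\phi(t)<2\eta$ and $g_\tau(t)<\eta$, so
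\[
\phi-\phi(t)\geq g_\tau-2\eta\geq g_t-3\eta .
\]
The functions $\phi-\phi(t)$ have bounded coefficient vectors, and finitely many such neighborhoods cover $T$. Thus $G$ and $H$ are finite, nondecreasing, and definable. By Proposition \ref{facts}(iii), both are at most $C_0x^\kappa$ for some $C_0,\kappa>0$.

Set $\delta=\varepsilon/2$ and $Z=\{t\in T:\dist(t,Z_0)\leq\delta\}$. Choose $M\geq1$ such that $|\nabla v|\leq M$ on $T$ and
\[
v(s)\leq v(t)+\nabla v(t)\cdot(s-t)+(M-1)|s-t|^2\qquad\forall s,t\in T .
\]
For $t\notin Z$, take $a$ with $|a|\leq H(1/\delta)$ such that $a\cdot f$ satisfies (\ref{regular}) for $p=\nabla v(t)/M$. A contract $\hat c(t)$ with cost function $v(t)+Ma\cdot f$ is strictly exact for $t$.

Next, $v$ is Lipschitz, and $|Q(s)-Q(t)|\leq2\Vert\pi(s)-\pi(t)\Vert$ is at most a multiple of $|f(s)-f(t)|$. So there is $\Lambda\geq1$ with
\[
|(v+Q)(s)-(v+Q)(t)|+|s-t|\leq\Lambda g_t(s)\qquad\forall s,t\in T .
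\]
For $t\in Z$, take $a$ with $|a|\leq G(2\Lambda/\delta)$ such that $a\cdot f(t)=0$ and $\Lambda a\cdot f\geq\Lambda g_t-\delta/2$. Then
\[
\phi=(v+Q)(t)+\Lambda a\cdot f-\delta/2
\]
satisfies (\ref{attract}) with $g=v+Q$. Let $\tilde c(t)$ be a contract with this cost function.

All these contracts can be chosen with norm at most a fixed multiple of $\varepsilon^{-\kappa}$, and $\Vert b(t)\Vert\leq3$. Also $\dist(t,Z_0)\geq\varepsilon$ implies $\dist(t,Z)\geq\delta$. Lemma \ref{menu} gives the menu.
\end{proof}

We now drop the requirement that beliefs span a finite dimensional space. Say that beliefs are \emph{analytic} if every cost function is real analytic in the interior of $T$. For such beliefs probabilistic independence no longer implies almost sure extraction.

\noindent{\bf Example 3:} Let $T=S=[0,1]$, and let $K\subseteq(0,1)$ be compact and nowhere dense. In the appendix we construct analytic beliefs, given by a positive real analytic density, with the following properties.
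\begin{itemize}
\item[(a)] The only finite signed measure $\mu$ with $\int\pi(t)\,\mu(dt)=0$ is $\mu=0$. In particular, probabilistic independence holds.
\item[(b)] No type in $K$ is detectable.
\item[(c)] For $v(t)=t^2$, no type in $K$ has an exact contract.
\end{itemize}
Property (a) is the continuum version of the linear independence condition of Cr\'emer and McLean (1988). \hfill$\diamondsuit$

For analytic beliefs, a failure of detectability on a set of positive measure is the only obstacle.

\begin{theorem}\label{analytic}
Let $T=[0,1]^d$, let $S$ be a compact metric space, and let beliefs be analytic. Then almost every detectable type is regular, and the following are equivalent.
\begin{itemize}
\item[(i)] Almost every type is detectable.
\item[(ii)] For every admissible $v$, almost every type has a strictly exact contract.
\item[(iii)] Almost sure extraction holds for every quadratic polynomial $v$.
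\end{itemize}
\end{theorem}

\begin{proof}
For interior $t$, consider the finite dimensional space
\[
J(t)=\{(\nabla\phi(t),\nabla^2\phi(t)):\phi\in X\},
\]
and let $m$ be its largest dimension as $t$ varies. If $m=0$, all cost functions are constant and no type is detectable, so the first claim is trivial. Otherwise choose $\phi_1,\ldots,\phi_m\in X$ such that the matrix $A(t)$ with columns $(\nabla\phi_j(t),\nabla^2\phi_j(t))$ has rank $m$ somewhere. Its entries are analytic. So it has rank $m$ outside a null set $N_1$ that is closed in the interior of $T$. Outside $N_1$ its columns span $J(t)$.

For $t\notin N_1$, the statements ``$t$ is curved'' and ``$k(t)=j$,'' for $j=0,\ldots,d$, are therefore first order statements about the entries of $A(t)$. By the Tarski--Seidenberg theorem, they are determined by the signs of finitely many functions $P_l(A(t))$, where the $P_l$ are polynomials. These functions are analytic. Let $N_2$ be the union of the zero sets of those that do not vanish identically. Then $N_2$ is null, and near any interior type outside $N_1\cup N_2$ all the signs are constant.

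Let $t$ be such a type. Then $t\in O$, and in some neighborhood of $t$ either all types are curved or none is. Suppose $t$ is detectable. It is then independent, so by Lemma \ref{dense} this neighborhood contains a regular type. That type is curved, so $t$ is curved as well. By Lemma \ref{curved}, $t$ is regular. This proves the first claim.

Hence (i) implies (ii), by Lemma \ref{values}(ii), and (ii) implies (iii). Under (iii), almost every type is regular by Lemma \ref{values}(iii), and so is detectable.
\end{proof}

\noindent{\bf Note:} Example 2 shows that $C^\infty$ beliefs would not suffice in either Theorem \ref{tame} or Theorem \ref{analytic}.

\section{Discussion}

In the reduced form model an agent's surplus does not depend on which contract she picks. In a direct mechanism her report also moves the allocation. Because the set $R$ does not depend on $v$, our results cover this case too: the designer can use a different surplus function for each report.

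Consider $n\geq2$ agents with type spaces $T_i=[0,1]^{d_i}$ and a common prior with a strictly positive polynomial density. Let $\pi_i(t_i)\in\Delta(T_{-i})$ be the conditional belief of agent $i$. Outcomes lie in a measurable space $Y$. Agent $i$ receives $V_i(y,t_i,t_{-i})$ minus her payment. The function $V_i$ is measurable, and is $C^2$ in $t_i$. It is bounded, as are its first and second derivatives in $t_i$. Any agent can veto the mechanism, in which case all agents receive zero.

\begin{theorem}\label{agents}
In this setting, suppose almost every type of each agent is independent. For every measurable allocation rule $q:\prod_iT_i\to Y$, there is a mechanism with a Bayesian equilibrium in which the outcome is $q(t)$ almost surely and every type of every agent has interim payoff zero.
\end{theorem}

\begin{proof}
Each $\pi_i$ is tame. By Lemma \ref{curved} and Theorem \ref{tame}, the set $R_i$ of regular types of agent $i$ is open and has full measure. Cover $R_i$ by countably many of the neighborhoods in Lemma \ref{curved}, and assign each type to the first one containing it. This gives a Borel map $z_i:R_i\times\Reals^{d_i}\to C(T_{-i})$ such that the cost function of $z_i(t,p)$ satisfies (\ref{regular}).

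For a true type $s\in T_i$ and a report $t\in R_i$, let
\[
u_i(s,t)=\int V_i\bigl(q(t,r),s,r\bigr)\,\pi_i(s)(dr).
\]
This function is $C^2$ in $s$, with Hessian bounded uniformly in $(s,t)$. Let $p_i(t)$ be its gradient in $s$ at $s=t$. Then $p_i$ is measurable, and for some $M\geq1$,
\[
u_i(s,t)\leq u_i(t,t)+p_i(t)\cdot(s-t)+(M-1)|s-t|^2 .
\]
Set $c_i(t)=u_i(t,t)+Mz_i(t,p_i(t)/M)$. By (\ref{regular}),
\begin{equation}\label{report}
u_i(s,t)-\pi_i(s)\cdot c_i(t)\leq-|s-t|^2,
\end{equation}
with equality when $s=t$.

In the mechanism each agent $i$ either vetoes or reports a type in $R_i$. If the reports are $\hat t$ and no one vetoes, the outcome is $q(\hat t)$ and agent $i$ pays $c_i(\hat t_i)(\hat t_{-i})$. Suppose the other agents report truthfully when their types are regular, and veto otherwise. Every type $s$ of agent $i$ assigns probability zero to a veto by the others, so her payoff from reporting $t$ is the left side of (\ref{report}). The same strategy is therefore optimal for her, and gives her zero.
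\end{proof}

Types in Theorem \ref{agents} may be multidimensional, values may be interdependent, and $q$ need not be monotone or continuous. Miller, Pratt, Zeckhauser, and Johnson (2007) also treat arbitrary allocation rules with continuous types. They use weaker correlation conditions and obtain balanced transfers, with approximate incentive compatibility or approximately truthful reports. For polynomial priors satisfying probabilistic independence, Theorem \ref{agents} gives exact incentives, truthful reports almost surely, and zero rents. As in Theorem \ref{tame}, the payments need not be bounded uniformly across reports.

\section{Appendix}

\noindent{\bf Construction for Example 3.} For $n\geq1$ let $e_n(x)=\cos(n\pi x)$, where in this formula alone $\pi$ is the usual constant. Let $\eta_n=2^{-n}/14$, so that $\sigma:=\sum_n\eta_n=1/14$.

We first choose polynomials $\phi_n$ such that
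\begin{equation}\label{approx}
|\phi_n-e_n|\leq\eta_n\ \mbox{ on }[0,1],\qquad|\phi_n''-e_n|\leq\eta_n\ \mbox{ on }K .
\end{equation}
Take $h$ with $h''=e_n$. Since $K$ is nowhere dense, $e_n-h$ can be approximated uniformly by a continuous piecewise linear function with corners outside $K$. Rounding each corner inside a short interval disjoint from $K$ gives a $C^2$ function $\ell$ with $\ell''=0$ on $K$ and $|h+\ell-e_n|\leq\eta_n/2$. Any polynomial close enough to $h+\ell$ in the $C^2$ norm satisfies (\ref{approx}).

Choose $\varepsilon_n\in(0,2^{-n}]$ such that $\varepsilon_n|\phi_n(t)e_n(r)|\leq2^{-n-1}$ for all complex $t,r$ of modulus at most $n$. Then
\[
f(t,r)=1+\sum_n\varepsilon_n\phi_n(t)e_n(r)
\]
is entire, is at least $1/2$ on $[0,1]^2$, and integrates to one in $r$. Let $\pi(t)$ have density $f(t,\cdot)$. The cost function of a contract $c$ is
\[
\phi=a_0+\sum_{n\geq1}a_n\phi_n,\qquad a_0=\int_0^1c,\qquad a_n=\varepsilon_n\int_0^1c\,e_n .
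\]
Here $\sum_n|a_n|<\infty$, and the series converges locally uniformly in the complex plane. So beliefs are analytic, and the series can be differentiated term by term.

For (a), suppose $\int\pi(t)\,\mu(dt)=0$. Testing against $1$ and $e_n$ gives $\mu(T)=0$ and $\int\phi_n\,d\mu=0$. By (\ref{approx}), the numbers $\mu_n=\int e_n\,d\mu$ satisfy $|\mu_n|\leq\eta_n\Vert\mu\Vert$. The measure with density $2\sum_n\mu_ne_n$ has the same integrals as $\mu$ against $1,e_1,e_2,\ldots$. These functions span a dense subspace of $C(T)$, so the two measures are equal. Hence $\Vert\mu\Vert\leq2\sigma\Vert\mu\Vert$, which forces $\mu=0$.

For (b) and (c), fix $t\in K$. For a $C^2$ function $\phi$ on $[0,1]$ set
\[
L\phi=\phi''(t)-\phi(t)+\int_0^1\phi,\qquad\Vert\phi\Vert_1=\int_0^1|\phi| .
\]
Then $L1=0$. Since $e_n$ has integral zero, (\ref{approx}) gives $|L\phi_n|\leq3\eta_n$. Let $\phi\in X$ have coefficients $a_n$ as above, and let $a^*=\sup_{n\geq1}|a_n|$. Then $|L\phi|\leq3\sigma a^*$. By orthogonality of the cosines and (\ref{approx}),
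\[
\Bigl|\int_0^1\phi\,e_n-\frac{a_n}{2}\Bigr|\leq\sigma a^*\qquad\forall n\geq1,
\]
so $(1/2-\sigma)a^*\leq\Vert\phi\Vert_1$. As $\sigma=1/14$, we conclude that
\begin{equation}\label{upper}
|L\phi|\leq\tfrac12\Vert\phi\Vert_1\qquad\forall\phi\in X .
\end{equation}
On the other hand, a $C^2$ function $\psi\geq0$ with $\psi(t)=0$ has $\psi''(t)\geq0$, and so
\begin{equation}\label{lower}
L\psi\geq\Vert\psi\Vert_1 .
\end{equation}
By (\ref{upper}) and (\ref{lower}), a nonnegative cost function that vanishes at $t$ vanishes identically. This proves (b).

Finally let $v(s)=s^2$, so that $Lv=2-t^2+1/3\geq4/3$ and $\Vert v\Vert_1=1/3$. Suppose $\phi$ is the cost function of an exact contract for $t$. Then $\psi=\phi-v$ satisfies (\ref{lower}), and
\[
\tfrac43+\Vert\psi\Vert_1\leq L\phi\leq\tfrac12\Vert\phi\Vert_1\leq\tfrac16+\tfrac12\Vert\psi\Vert_1 .
\]
This is impossible, which proves (c). \qed

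\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}
\small

Bolte, J., A. Daniilidis, and A. S. Lewis (2011). Generic optimality conditions for semialgebraic convex programs. \emph{Mathematics of Operations Research} 36, 55--70.

Chen, Y.-C. and S. Xiong (2013). Genericity and robustness of full surplus extraction. \emph{Econometrica} 81, 825--847.

Cr\'emer, J. and R. P. McLean (1985). Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. \emph{Econometrica} 53, 345--361.

Cr\'emer, J. and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1247--1257.

Danau, D. and A. Vinella (2018). On the optimal use of correlated information in contractual design under limited liability. CESifo Working Paper 6974.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.

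Gizatulina, A. and M. Hellwig (2017). The generic possibility of full surplus extraction in models with large type spaces. \emph{Journal of Economic Theory} 170, 385--416.

Johnson, S., J. W. Pratt, and R. J. Zeckhauser (1990). Efficiency despite mutually payoff-relevant private information: the finite case. \emph{Econometrica} 58, 873--900.

Lopomo, G., L. Rigotti, and C. Shannon (2022). Detectability, duality, and surplus extraction. \emph{Journal of Economic Theory} 204, 105465. arXiv:1905.12788.

McAfee, R. P. and P. J. Reny (1992). Correlated information and mechanism design. \emph{Econometrica} 60, 395--421.

Miller, N. H., J. W. Pratt, R. J. Zeckhauser, and S. Johnson (2007). Mechanism design with multidimensional, continuous types and interdependent valuations. \emph{Journal of Economic Theory} 136, 476--496.

Phelps, R. R. (2001). \emph{Lectures on Choquet's Theorem}, second edition. Springer.

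Rahman, D. (2012). Surplus extraction on arbitrary type spaces. Working paper, University of Minnesota.

Riordan, M. H. and D. E. M. Sappington (1988). Optimal contracts with public ex post information. \emph{Journal of Economic Theory} 45, 189--199.

Sinn, R. (2015). Algebraic boundaries of convex semi-algebraic sets. \emph{Research in the Mathematical Sciences} 2. arXiv:1405.7822.

Straszewicz, S. (1935). \"Uber exponierte Punkte abgeschlossener Punktmengen. \emph{Fundamenta Mathematicae} 24, 139--143.

\endgroup

\end{document}
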